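\documentclass[runningheads,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\CSa}{\mathcal{C}_\alpha}
\newcommand{\T}{\mathcal{T}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\lez}{\preceq_0}
\newcommand{\gez}{\succeq_0}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ctrl}{\mathsf{ctrl}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\smartpar}[1]{\medskip\noindent\textbf{#1}.}

\begin{document}

\title{A Short Proof that (0,1)-Counter Abstraction Is Precise for Finite Runs
of Fully Compatible Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Precision for (0,1)-Counter Abstraction}
\institute{}
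\maketitle

\begin{abstract}
Eichler, Jacobs and Weil-Kennedy studied counter systems that are forward and
backward compatible with adding processes to occupied states. They proved that
the $(0,1)$-counter abstraction of such a system is precise for finite runs,
and that cardinality reachability is \PSPACE-complete if, in addition, minimal
steps have polynomial size and steps can be recognized in polynomial time. We
give a simpler proof of both results. It rests on one counting lemma: for
large $N$, a supply of $|Q|N$ processes per occupied state suffices to take any
abstract step and retain $N$ per occupied state, where $Q$ is the set of user
states. The only external result that the proof needs is Savitch's theorem. We
also replace the separate compatibility proofs for their communication
primitives by a single argument.
\end{abstract}

\section{Introduction}

A parameterized system runs any number of copies of a finite-state user
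process, often next to a controller. Verifying all instances at once is
undecidable in general~\cite{AK86}. For many kinds of communication, however,
it is enough to record which local states are occupied. This is the
\emph{$(0,1)$-counter abstraction}.

Eichler, Jacobs and Weil-Kennedy~\cite{EJW} identified a general condition
under which this works, called \emph{full $\lez$-compatibility}. Their main
result is that, under this condition, the abstraction has no spurious finite
runs, and that the cardinality reachability problem (CRP) is \PSPACE-complete
for those compatible systems that are \emph{polynomially abstractable}.

Their proof builds a concrete run by gluing. To append a step, it enlarges the
end of the current run and the start of the step until they agree, and then
rebuilds the entire run backwards from the new end. This is an induction inside
an induction, and a threshold such as ``at least five processes in $q$'' calls
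for one more enlargement.

We show that no run ever has to be rebuilt, by using a fact that the gluing
argument leaves aside: steps preserve the number of processes. With $k$ user
states, a step that ends with $N$ processes in every occupied state involves at
most $kN$ processes. So $kN$ processes in \emph{each} occupied source state are
enough, however the step distributes its needs. To follow $n$ abstract steps,
we therefore start with $k^nN$ processes per occupied state and walk forward.
Thresholds are met by the choice of $N$.

\smartpar{Related Work}
The framework, the results we reprove and the search algorithm of
Sect.~\ref{sec:crp} are from~\cite{EJW}. Its argument is the only earlier proof
for the whole class that we know of. For particular models, the precision of
set abstractions was known before, for example for reconfigurable broadcast
networks~\cite{DSTZ12} and shared memory~\cite{Wal23}. The usual tool is a
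\emph{copycat} lemma~\cite{EGM16}, which lets an additional process imitate an
existing one.

Starting from an exponential supply of processes is also a known device.
Guillou, Mascle and Waldburger~\cite{GMW24} use it for broadcast networks with
one register, where they divide the supply among the local transitions at each
step. A general counter system has no local transitions. Our observation is
that compatibility and a count of the processes can take their place. Reading
an abstract $1$ as ``arbitrarily many'' is the viewpoint of ideal
completions~\cite{FG09,BFM14}, although we use none of that theory. Finally, our
description of steps by the moves of their processes is a Boolean relative of
the transfer flows of~\cite{WWGS}.

\smartpar{Contributions}
The results are those of~\cite{EJW}; our contribution lies in the proofs.
\begin{itemize}
\item For fully $\lez$-compatible systems, one lemma about a single step gives
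precision for finite runs (Sect.~\ref{sec:runs}) and for cardinality
constraints (Sect.~\ref{sec:constraints}). This proves Lemmas~2 and~5
of~\cite{EJW}.
\item One copycat argument gives both directions of compatibility for all
primitives of~\cite{EJW} and their mixtures (Sect.~\ref{sec:runs}). It replaces
the five separate proofs behind Theorem~1 of~\cite{EJW}.
\item For polynomially abstractable systems we obtain \PSPACE-completeness of
the CRP, which is Theorem~3 of~\cite{EJW} (Sect.~\ref{sec:complexity}). The
upper bound uses no result on well-quasi orders. The lower bound depends
neither on a communication primitive nor on the automata intersection problem.
\end{itemize}

\section{Preliminaries}

We recall the setting of~\cite{EJW}.

\smartpar{Counter System}
Let $C$ and $Q$ be disjoint, finite, nonempty sets of controller states and
user states, and put $k=|Q|$. A \emph{configuration} is a pair
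$x=(c,\vv)\in C\times\N^Q$. We write $|x|=|\vv|=\sum_q\vv(q)$ for its number of
user processes, called its \emph{size}, and $\supp\vv=\{q\mid\vv(q)>0\}$ for its
set of \emph{occupied} states.

\begin{definition}
A \emph{counter system (CS)} $\CS=(C,Q,\T)$ is given by a binary relation $\T$
on configurations. Its elements are called \emph{steps}, are written $x\to y$,
and must satisfy $|x|=|y|$.
\end{definition}

A CS comes with $c_0\in C$ and $Q_0\subseteq Q$. The \emph{initial}
configurations are the $(c_0,\vv)$ with $\supp\vv\subseteq Q_0$. A \emph{run} is
a finite sequence $x_0\to\dots\to x_n$ with $n\ge0$ and $x_0$ initial, and $x_n$
is then \emph{reachable}. If $|C|=1$, we say that there is no controller and
omit $c$.

\smartpar{Compatibility}
Write $(c,\vv)\lez(d,\ww)$ if $c=d$, $\vv\le\ww$ componentwise, and
$\supp\vv=\supp\ww$. Thus one moves up in $\lez$ by adding processes to states
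that are already occupied. A CS is \emph{fully $\lez$-compatible} if every step
$x\to y$ has both of the following properties.
\begin{description}
\item[Forward:] for each $x'\gez x$ there is a step $x'\to y'$ with $y'\gez y$.
\item[Backward:] for each $y'\gez y$ there is a step $x'\to y'$ with $x'\gez x$.
\end{description}

\smartpar{01-Counter System}
Let $\alpha(x)$ result from $x$ by replacing every positive counter with $1$.
We use $a,b$ for \emph{abstract configurations}, the elements of
$C\times\{0,1\}^Q$.

\begin{definition}
The \emph{01-CS} $\CSa$ has an abstract step from $a$ to $b$ if $\CS$ has a step
$x\to y$ with $\alpha(x)=a$ and $\alpha(y)=b$. We call $x\to y$ a
\emph{witness} of size $|x|$. The initial configurations of $\CSa$ are the
images under $\alpha$ of those of $\CS$.
\end{definition}

For $N\ge1$, let $N\cdot a$ be the configuration obtained from $a$ by
multiplying all counters by $N$. Clearly $x\lez y$ implies
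$\alpha(x)=\alpha(y)$. Also, as no counter exceeds the size,
\begin{equation}\label{eq:size}
|x|\le N\quad\Longrightarrow\quad x\lez N\cdot\alpha(x).
\end{equation}

\subsection{Steps as Sets of Moves}\label{sec:moves}

This subsection is needed only to apply the general theorems to particular
protocols. When a process goes from $p$ to $q$, we say that it makes the
\emph{move} $(p,q)$. An idle process makes a move in
$\Id=\{(p,p)\mid p\in C\cup Q\}$.

\begin{definition}
A CS is \emph{move-defined} if there is a family $\mathcal R$ of subsets of
$C^2\cup Q^2$ with the following property: $x\to y$ if and only if the
processes of $x$, including the controller, can make one move each so that the
result is $y$ and the set $R$ of moves made belongs to $\mathcal R$.
\end{definition}

The primitives of~\cite{EJW} let any positive number of processes take the same
local transition in one step. Hence each of them is a condition on $R$, as
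follows. Here $t$ is the pair of states of a local transition, and $\dom R$ and
$\ran R$ are the sets of first and second components of $R$.
\begin{itemize}
\item \emph{Internal:} $t\in R\subseteq\{t\}\cup\Id$.
\item \emph{Disjunctive guard $G\subseteq C\cup Q$:} the same, and $G$ meets
both $\dom R$ and $\ran R$.
\item \emph{Lossy broadcast:} $t\in R\subseteq\{t\}\cup E\cup\Id$, where $t$
sends a letter and $E$ is the set of transitions that receive it.
\item \emph{Synchronization:} $R\subseteq E\cup\{(p,p)\mid p\notin\dom E\}$,
where $E$ is the set of transitions that carry a given letter.
\item \emph{Synchronization with guards $(G_\exists,G_\forall)$:} the same, and
$\dom R$ meets $G_\exists$ and is contained in $G_\forall$.
\item \emph{Asynchronous shared memory:}
$\{t,(c,d)\}\subseteq R\subseteq\{t,(c,d)\}\cup\Id$. The controller state is the
value of the variable. Either $t$ writes $d$ and $c$ is arbitrary, or $t$ reads
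$d$ and $c=d$.
\end{itemize}
A protocol that mixes primitives is move-defined too, by the union of the
corresponding families.

\section{From Abstract Runs to Concrete Runs}\label{sec:runs}

We begin with the counting lemma and deduce precision from it. Afterwards we
check that the systems of Sect.~\ref{sec:moves} satisfy its hypothesis.

\begin{lemma}\label{lem:count}
Let $\CS$ be fully $\lez$-compatible, let $N\ge1$, and let $a\to b$ be an
abstract step with a witness of size at most $N$. Then every $z\gez kN\cdot a$
has a step $z\to z'$ with $z'\gez N\cdot b$.
\end{lemma}

\begin{proof}
Let $x\to y$ be the witness. By~\eqref{eq:size} we have $y\lez N\cdot b$, so
backward compatibility gives a step $x'\to N\cdot b$ with $\alpha(x')=a$. Steps
preserve size, so $|x'|=|N\cdot b|\le kN$. By~\eqref{eq:size} again,
$x'\lez kN\cdot a\lez z$. Forward compatibility of the step $x'\to N\cdot b$ now
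gives $z'$.
\qed
\end{proof}

\begin{theorem}\label{thm:runs}
Let $\CS$ be fully $\lez$-compatible. The finite runs of $\CSa$ are exactly the
images under $\alpha$ of the finite runs of $\CS$. Moreover, for all
sufficiently large $N$, an abstract run that ends in $a$ is the image of a run
that ends in some $z\gez N\cdot a$.
\end{theorem}

\begin{proof}
The image of a run is an abstract run by definition. Conversely, let
$a_0\to\dots\to a_n$ be an abstract run, and let $N\ge1$ be so large that each
of its steps has a witness of size at most $N$. The configuration
$z_0=k^nN\cdot a_0$ is initial. Applying Lemma~\ref{lem:count} with
$k^{n-1}N,\dots,kN,N$ in turn yields a run
\[
z_0\to z_1\to\dots\to z_n\qquad\text{with}\qquad z_i\gez k^{n-i}N\cdot a_i .
\]
In particular $\alpha(z_i)=a_i$ for all $i$, and $z_n\gez N\cdot a_n$.
\qed
\end{proof}

It follows that $\CS$ and $\CSa$ have the same finite sequences of controller
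states, and so satisfy the same safety properties of the controller.

\begin{example}
Take $Q=\{p,q,r\}$ and a synchronization that sends each process in $p$ to $q$
or to $r$. The abstract step $(1,0,0)\to(0,1,1)$ has the witness
$(2,0,0)\to(0,1,1)$. For $N\ge2$, the proof of Lemma~\ref{lem:count} first finds
the step $(2N,0,0)\to(0,N,N)$. Every $z\gez(3N,0,0)$ lies above its source, and
so can imitate it.
\end{example}

We turn to the primitives. Say that a step $x\to y$ is \emph{below} a step
$x'\to y'$ if $x\lez x'$ and $y\lez y'$. A step is \emph{minimal} if no other
step is below it. Following~\cite{EJW}, let $B_\CS$ be the supremum of the
counters that occur in sources of minimal steps.

\begin{theorem}\label{thm:moves}
Every move-defined CS is fully $\lez$-compatible and has $B_\CS\le k$. In
particular, this holds for every mixture of the primitives of
Sect.~\ref{sec:moves}.
\end{theorem}

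\begin{proof}
Let $x\to y$ be a step with set of moves $R\in\mathcal R$. Every occupied state
of $x$ is the start of a move in $R$, and every occupied state of $y$ is the end
of one. If processes are added to occupied states on either side, let each of
them make such a move. This leaves $R$ unchanged, so we obtain a step, and on
the other side it adds processes only to occupied states. This proves both
directions of compatibility.

Keeping only one process per move also leaves $R$ unchanged. It gives a step
below $x\to y$ with at most $k$ processes in each state. Hence $B_\CS\le k$.
\qed
\end{proof}

Since compatibility is a condition on individual steps, any union of fully
$\lez$-compatible step relations is again fully $\lez$-compatible, whether or
not they are move-defined.

\section{Cardinality Reachability}\label{sec:crp}

We first transfer reachability questions to the 01-CS, and then determine their
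complexity.

\subsection{Constraints and Their Abstraction}\label{sec:constraints}

A \emph{cardinality constraint} $\varphi$ is built with $\land$ and $\lor$ from
the atoms
\[
\ctrl=c,\qquad\ctrl\ne c,\qquad\#q\ge j,\qquad\#q=0
\qquad(c\in C,\ q\in Q,\ j\in\N),
\]
where $\ctrl$ denotes the controller state and $\#q$ the counter of $q$. The
\emph{CRP} is to decide, given $\CS$ and $\varphi$, whether some reachable
configuration satisfies $\varphi$. Let $\varphi_\alpha$ result from $\varphi$ by
lowering every positive threshold $j$ to $1$.

\begin{corollary}\label{cor:crp}
Let $\CS$ be fully $\lez$-compatible. An abstract configuration $a$ is
reachable in $\CSa$ and satisfies $\varphi_\alpha$ if and only if $a=\alpha(z)$
for some $z$ that is reachable in $\CS$ and satisfies $\varphi$.
\end{corollary}

\begin{proof}
Given $z$, its image $\alpha(z)$ is reachable. If an atom holds in $z$, then its
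lowered version holds in $\alpha(z)$. As $\varphi$ has no negations,
$\alpha(z)\models\varphi_\alpha$.

Given $a$, apply Theorem~\ref{thm:runs} with $N$ above all thresholds of
$\varphi$ to get a reachable $z\gez N\cdot a$. Each counter of $z$ is $0$ or at
least $N$, so each atom has the same truth value in $z$ as its lowered version
has in $a$. Hence $z\models\varphi$.
\qed
\end{proof}

\begin{remark}
The proof of Lemma~5 in~\cite{EJW} takes $z=A\cdot a$, where $A$ is the largest
threshold of $\varphi$. That configuration may have to be enlarged. For example,
let $Q=\{p,q\}$ and $Q_0=\{p\}$, with steps $(j,0)\to(0,j)$ for $j\ge2$. This CS
is fully $\lez$-compatible and can reach $\#q\ge1$, but it cannot reach $(0,1)$.
\end{remark}

\subsection{Complexity of the CRP}\label{sec:complexity}

As an input, a CS is a finite description that lists $C$, $Q$, $c_0$ and $Q_0$
and determines $\T$. A class of fully $\lez$-compatible CSs is
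\emph{polynomially abstractable} if $B_\CS$ is bounded by a polynomial in $|C|$
and $|Q|$, and $x\to y$ can be decided in polynomial time from the description,
$x$ and $y$. We use Savitch's theorem~\cite{Sav70} in the form
$\textsf{NPSPACE}=\PSPACE$.

\begin{theorem}\label{thm:pspace}
The CRP is in \PSPACE{} for every polynomially abstractable class of fully
$\lez$-compatible CSs. There is such a class for which it is \PSPACE-complete,
even without a controller, with $B_\CS=1$, and with constraints that consist of
one atom $\#q\ge1$.
\end{theorem}

\begin{proof}
\emph{Membership.} Let $B$ be the polynomial bound on $B_\CS$. A smallest
witness of an abstract step is a minimal step, since any other step below it
would be a smaller witness. So every abstract step has a witness of size at most
$kB$. Now guess an abstract run one step at a time, each step together with such
a witness, and check the witness. Keep only the current abstract configuration,
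and accept if it satisfies $\varphi_\alpha$. This takes nondeterministic
polynomial space and is correct by Corollary~\ref{cor:crp}. Savitch's theorem
gives the upper bound.

\smallskip\noindent
\emph{Hardness.} Let $M$ be a deterministic one-tape Turing machine that uses
$m\ge2$ cells on input $w$, with $m$ polynomial in $|w|$. Write its
configurations as words $u\in\Gamma^m$, where the letter under the head also
carries the state. Let $u_0$ be the initial word and $\vdash$ the successor
relation. We may assume that $M$ makes at least one move, and that it accepts
exactly if it reaches a word whose first letter is a reserved symbol $f$, which
does not occur in $u_0$.

Put $Q=\{1,\dots,m\}\times\Gamma$, $S(u)=\{(i,u(i))\mid1\le i\le m\}$ and
$Q_0=S(u_0)$. Let $\vv\to\vv'$ be a step if
\[
|\vv|=|\vv'|,\qquad\supp\vv=S(u),\qquad\supp\vv'=S(u')
\qquad\text{for some }u\vdash u'.
\]
This CS is described by $M$, $Q$ and $Q_0$, and its steps can be recognized in
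polynomial time. It is fully $\lez$-compatible: if processes are added to
occupied states on one side of a step, add equally many to any occupied state on
the other side. Below each step lies a step with one process per cell, so
$B_\CS=1$.

An initial configuration can take a step only if its support is all of $S(u_0)$,
and from then on the supports spell out the computation of $M$. Conversely, one
process per cell suffices to follow that computation. As $(1,f)\notin Q_0$, the
constraint $\#(1,f)\ge1$ can be reached if and only if $M$ accepts $w$.
\qed
\end{proof}

\begin{remark}
The reduction in~\cite{EJW} shows hardness for explicitly listed synchronization
protocols. We recall it so that this refinement is not lost. Deciding whether
given complete deterministic finite automata accept a common word is
\PSPACE-complete~\cite{Koz77}. Read their disjoint union as a synchronization
protocol, with their initial states as $Q_0$; Theorem~\ref{thm:moves} applies to
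it. In a run, all processes read the same word. So a common accepted word exists
if and only if $\bigwedge_i\bigvee_{q\in F_i}\#q\ge1$ can be reached, where
$F_i$ is the set of accepting states of the $i$-th automaton.
\end{remark}

\section{Conclusion}

In a fully $\lez$-compatible system, an abstract step reduces a large supply of
processes per occupied state by a factor of at most $|Q|$. This gives precision
for finite runs and for cardinality constraints, and with it the \PSPACE{} upper
bound for polynomially abstractable systems. The matching lower bound holds
because compatibility allows an arbitrary relation between nonempty supports.

Our runs use a number of processes that is exponential in their length, whereas
gluing can be carried out with linearly many. This does not affect any of the
statements, since the algorithm never constructs the concrete run. We have not
revisited the further results of~\cite{EJW} on infinite traces of disjunctive
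systems and on transition counter systems.

\begin{thebibliography}{11}

\bibitem{AK86}
Apt, K.R., Kozen, D.: Limits for automatic verification of finite-state
concurrent systems. Inf. Process. Lett. \textbf{22}(6), 307--309 (1986)

\bibitem{BFM14}
Blondin, M., Finkel, A., McKenzie, P.: Handling infinitely branching WSTS.
In: ICALP 2014. Springer (2014)

\bibitem{DSTZ12}
Delzanno, G., Sangnier, A., Traverso, R., Zavattaro, G.: On the complexity of
parameterized reachability in reconfigurable broadcast networks.
In: FSTTCS 2012. LIPIcs, vol.~18, pp. 289--300 (2012)

\bibitem{EJW}
Eichler, P., Jacobs, S., Weil-Kennedy, C.: Parameterized verification of systems
with precise (0,1)-counter abstraction. In: VMCAI 2025. Statement numbers refer
to arXiv:2408.05954

\bibitem{EGM16}
Esparza, J., Ganty, P., Majumdar, R.: Parameterized verification of asynchronous
shared-memory systems. J. ACM \textbf{63}(1), 10:1--10:48 (2016)

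\bibitem{FG09}
Finkel, A., Goubault-Larrecq, J.: Forward analysis for WSTS, part~I:
Completions. In: STACS 2009. LIPIcs, vol.~3, pp. 433--444 (2009)

\bibitem{GMW24}
Guillou, L., Mascle, C., Waldburger, N.: Parameterized broadcast networks with
registers: from NP to the frontiers of decidability. In: FoSSaCS 2024. Full
version: arXiv:2306.01517

\bibitem{Koz77}
Kozen, D.: Lower bounds for natural proof systems. In: FOCS 1977,
pp. 254--266 (1977)

\bibitem{Sav70}
Savitch, W.J.: Relationships between nondeterministic and deterministic tape
complexities. J. Comput. Syst. Sci. \textbf{4}(2), 177--192 (1970)

\bibitem{Wal23}
Waldburger, N.: Checking presence reachability properties on parameterized
shared-memory systems. In: MFCS 2023. LIPIcs, vol.~272, pp. 88:1--88:15 (2023)

\bibitem{WWGS}
Waldburger, N., Weil-Kennedy, C., Ganty, P., S\'anchez, C.: Temporal
hyperproperties for population protocols. arXiv:2410.11572 (2024)

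\end{thebibliography}

\end{document}
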